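\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\D}{\mathcal D}
\newcommand{\cx}{\mathcal X}
\newcommand{\reals}{\mathbb R}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\lh}{l_{\mathrm{hinge}}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\med}{med}

\title{The universality of generalized linear methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower bounds for kernel methods are usually proved by studying a convex loss on the underlying distribution. In this way Daniely, Linial and Shalev-Shwartz showed that such methods cannot learn halfspaces with margin $\gamma$ with an approximation ratio much below $1/\gamma$. They left open the case of an algorithm that minimizes the loss only on its sample, and may over-fit.

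We show that over-fitting makes kernel SVM universal. For every efficient learner that outputs a linear threshold function of prescribed features, there is an efficiently computable kernel with which ordinary soft-margin SVM matches its error from polynomially many examples. The kernel uses some randomness for each example, taken either from an independent noise attribute or from a hash of instances that rarely repeat. In particular, SVM with a fixed kernel on $\{0,1\}^d$ learns parities of $k$ bits from $d^{O(\sqrt k)}$ uniform examples, and weakly learns all parities in polynomial time. No statistical query algorithm can do either.

For one explicit convex loss, within a factor $1.01$ of the hinge loss, the simulation covers inefficient learners as well. With this loss and a noise attribute, a kernel method has approximation ratio $1$ for margin halfspaces using $\poly(1/\gamma,1/\epsilon)$ examples, and learns DNF under every distribution from quasi-polynomially many examples.
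\end{abstract}

\section{Introduction}
Let $\D$ be a distribution on $\cx\times\{\pm1\}$. Given an i.i.d.\ sample, we look for $f:\cx\to\reals$ with small error $\Err_\D(f)=\Pr_{(x,y)\sim\D}(yf(x)\le0)$. A {\em generalized linear method} fixes a feature map $\psi$ and minimizes a convex loss over the functions $\inner{w,\psi(x)}+b$. Kernel SVM is the standard example.

Strong limitations of this family are known. Daniely, Linial and Shalev-Shwartz \cite{DLS} proved that no kernel and no fixed convex loss learn halfspaces with margin $\gamma$, from $\poly(1/\gamma)$ examples, with an approximation ratio better than $\frac{1/\gamma}{\poly(\log(1/\gamma))}$. Many separations between neural networks and kernels rest on the statement that a kernel needs about $d^k$ examples to learn a parity of $k$ out of $d$ bits.

These theorems concern the convex loss {\em on the distribution}. An actual SVM minimizes the loss on its sample, and only the sign of its output is used. It may over-fit so badly that its loss on $\D$ is enormous, and still classify well. In their discussion of losses that depend on $\gamma$, the authors of \cite[Section 6]{DLS} note that lower bounds for such empirical minimizers would need arguments about over-fitting, and they leave the matter open.

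One expects over-fitting only to hurt. We show that it can remove every limitation that comes from convexity. With a suitable kernel, a small part of the sample turns the SVM program into a computer. This computer reads other examples, runs an arbitrary algorithm on them, and writes the result into $w$. The limitation that remains is that the output is a linear threshold function of features chosen in advance.

Three qualifications should be made at the outset. First, our kernels are artificial and need high numerical precision. Second, our distribution-free statements give each example an independent random attribute, so they do not cover a deterministic kernel facing a distribution chosen against it. The results on parities need no such attribute. Third, the result with approximation ratio $1$ is about sample complexity. We do not give a faster algorithm for margin halfspaces.

\subsection{Learning large margin halfspaces}
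Let the instances be finitely supported vectors in the unit ball of $\ell^2$, and put
\[
\Err_\gamma(\D)=\inf_{\|w\|\le1,\;b\in\reals}\ \Pr_{(x,y)\sim\D}\big(y(\inner{w,x}+b)\le\gamma\big).
\]
A learner has {\em approximation ratio} $\alpha$ if, given $\gamma$ and $\epsilon$, it reaches error $\alpha\Err_\gamma(\D)+\epsilon$ with high probability on every $\D$.

\subsection{Kernel-SVM on a sample}
Given a feature map $\psi$, a convex loss $l$ and $m$ examples, {\em $l$-SVM} solves
\begin{equation}\label{eq:svm}
\min_{w,b}\ \frac12\|w\|^2+\sum_{i=1}^m l\big(y_i(\inner{w,\psi(x_i)}+b)\big)
\end{equation}
and returns $f=\inner{w,\psi(\cdot)}+b$. For $\lh(t)=(1-t)_+$ this is the usual soft-margin SVM, which we call {\em SVM}. Scaling $\psi$ into the unit ball turns \eqref{eq:svm} into the regularized program of \cite{DLS}, applied to the empirical distribution. The optimal $w$ is unique, and for definiteness we take the optimal $b$ of least absolute value. For the hinge loss and rational features, \eqref{eq:svm} can be solved exactly in polynomial time \cite{KTK}.

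A {\em tag} is an extra attribute $\rho$, uniform in $[0,1]$ and independent of everything else. When examples are tagged, $\psi$ is a function of $(x,\rho)$, and the error is also averaged over the tag of the test point. A learner can draw the tags itself. They carry no information about the labels. They also cannot lower the optimal loss on $\D$, since by Jensen's inequality the features $\mathbb E_\rho\psi(x,\rho)$ do at least as well.

\subsection{Previous Results and Related Work}
Long and Servedio \cite{LS} and Birnbaum and Shalev-Shwartz \cite{BS} gave efficient algorithms for margin halfspaces whose ratio is slightly below $1/\gamma$. A lower bound of $\Omega(1/\gamma)$ for convex losses without a feature map appears in \cite{BLSS,LS}. The extension to all kernels in \cite{DLS} requires the learner to come close to the optimal loss on every distribution. An inverse to the margin bound, proved there, converts this requirement into a polynomial bound on the norm. Our results show that good classification alone has no such consequence.

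For embeddings that must separate a class exactly, exponential lower bounds are known. See \cite{BES} for general classes and \cite{RS} for DNF. Daniely and Malach \cite{DM} and Kamath, Montasser and Srebro \cite{KMS} bound the hinge or squared loss of linear methods on parities, and \cite{KMS} explains why the $0$--$1$ loss is harder to handle. It is known that the $0$--$1$ loss allows smaller {\em representations}. Polynomials of low degree agree with parities and with constant depth circuits on most inputs \cite{ABFR,AW}; see also \cite{BHKR}. We use these representations. What is new is that a convex program can find them.

The closest work in spirit is that of Abbe and Sandon \cite{AS} and of Abbe, Kamath, Malach, Sandon and Srebro \cite{AKMSS}. They simulate arbitrary learners by stochastic gradient descent on specially designed non-convex networks. The plan of extracting examples from the optimization and feeding them to a built-in circuit is theirs. They also treat kernel methods as the weaker model. In our setting the objective is convex, there is no trajectory, and the circuit must be assembled from random examples with unknown labels. Our gates are in the tradition of the P-completeness of linear programming \cite{DLR}. Giving each example a private coordinate is a standard device \cite{FS}. Feldman \cite{F} gives other convex problems in which empirical and population minimizers behave very differently.

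\section{Results}
We first describe the algorithms that will be simulated.

\begin{definition}[Linear threshold learner]
A linear threshold learner $A$ that uses $n$ examples consists of an encoding $c:\cx\to\{\pm1\}^s$, features $\phi:\cx\to\mathbb Z^N$ with $\|\phi(x)\|_1\le\Phi$ for an integer $\Phi\ge1$, and a rule
$F:\{\pm1\}^{n(s+1)}\to\{\pm1\}^N$.
It computes $v=F\big((c(x_i),y_i)_{i\le n}\big)$ and returns $\inner{v,\phi(\cdot)}$. We say that $A$ is {\em $(\eta,\xi)$-accurate} for $\D$ if it has error at most $\eta$ with probability at least $1-\xi$, both when it is run on $\D$ and when it is run on $\D$ with all labels negated.
\end{definition}

Negated labels appear because Program \eqref{eq:svm} treats the two labels symmetrically. For a problem that is closed under negation they cost nothing. Weights $\pm1$ are not a restriction either. If $\phi_k$ is replaced by $\phi_k,\phi_k,2\phi_k,\ldots,2^{p-1}\phi_k$, then signed sums give every even weight in $[-2^p,2^p]$. A randomized learner is a distribution over learners, and it is simulated by the corresponding distribution over kernels.

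\begin{definition}[The loss $l_*$]
Let $\omega_1\omega_2\ldots$ be the concatenation of all finite binary words, ordered by length and then lexicographically. Put
\[
l_*(t)=(1-t)_++\frac1{100}\sum_{i\ge1}\omega_i2^{-i}\,(-1-2^{-i}-t)_+ .
\]
\end{definition}
This loss is convex and non-increasing. It equals $\lh$ on $[-1,\infty)$, and $\lh\le l_*\le1.01\,\lh$.

\subsection{Main Results}
Our first theorem says that SVM can simulate every efficient linear threshold learner.

\begin{theorem}\label{thm:hinge}
Let $A$ be a linear threshold learner whose rule has a Boolean circuit of size $T\ge n(s+1)+N$, and let $0<\epsilon<1$. There are $m=\poly(T/\epsilon)$ and a feature map $\psi:\cx\times[0,1]\to\mathbb Q^{\poly(m)}$ with the following property. For every $\D$ for which $A$ is $(\eta,\xi)$-accurate, SVM on $m$ tagged examples has error at most $\eta+\epsilon$ with probability at least $1-\xi-\epsilon$.

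Given the circuit, $c(x)$ and $\phi(x)$, the vector $\psi(x,\rho)$ is computable in time $\poly(T,\log\Phi,1/\epsilon)$.
\end{theorem}

The next theorem uses a deterministic kernel and no tags. A {\em parity of $k$ bits} is a function $\pm(-1)^{\sum_{i\in I}x_i}$ on $\{0,1\}^d$ with $|I|\le k$. Instances are uniformly distributed.

\begin{theorem}\label{thm:parity}
Fix $\epsilon>0$ and let $d$ be sufficiently large.
\begin{enumerate}
\item For every $1\le k\le d$ there is a kernel on $\{0,1\}^d$ with which SVM, given $d^{O(\sqrt k)}$ examples, has expected error at most $\epsilon$ on every parity of $k$ bits.
\item There is a kernel on $\{0,1\}^d$ with which SVM, given $\poly(d)$ examples, has expected error at most $\frac12-\frac1{8\sqrt d}$ on every parity.
\end{enumerate}
The kernel values are rationals whose length is polynomial in the sample size, so that, given these values, SVM runs in time polynomial in the sample size.
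\end{theorem}

For comparison, a statistical query algorithm needs $\binom dk^{\Omega(1)}$ queries or tolerance $\binom dk^{-\Omega(1)}$ for the first task. For the second, the corresponding bounds are exponential in $d$ \cite{BFJKMR}.

With the loss $l_*$, the rule need not have a small circuit.

\begin{theorem}\label{thm:star}
Let $A$ be any linear threshold learner and let $0<\epsilon<1$. There are $m=\poly(n,s,N,1/\epsilon)$ and $\psi:\cx\times[0,1]\to\mathbb Q^{\poly(m)}$ with the following property. For every $\D$ for which $A$ is $(\eta,\xi)$-accurate, $l_*$-SVM on $m$ tagged examples has error at most $\eta+\epsilon$ with probability at least $1-\xi-\epsilon$.
\end{theorem}

In particular, minimizing this convex loss is statistically as good as minimizing the $0$--$1$ loss.

\begin{corollary}\label{cor:erm}
Let $\phi_0:\cx\to\mathbb Z^k$ have entries of at most $p$ bits. There is a kernel with which, for every $\D$, $l_*$-SVM on $\poly(k,p,1/\epsilon)$ tagged examples has error at most $\inf_{v\in\reals^k}\Err_\D(\inner{v,\phi_0})+\epsilon$ with probability at least $1-\epsilon$.
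\end{corollary}

We apply this to the two problems that motivated \cite{DLS}.

\begin{corollary}\label{cor:margin}
For all $\gamma,\epsilon$ there is a random kernel with which, for every $\D$, $l_*$-SVM on $\poly(1/\gamma,1/\epsilon)$ tagged examples has error at most $\Err_\gamma(\D)+\epsilon$ with probability at least $1-\epsilon$.
\end{corollary}

\begin{corollary}\label{cor:dnf}
There is a kernel with which, for every $\D$ on $\{0,1\}^d\times\{\pm1\}$, $l_*$-SVM on $d^{\poly(\log(S/\epsilon))}$ tagged examples comes within $\epsilon$ of the error of the best DNF of size $S$, with probability at least $1-\epsilon$. The same holds for AND/OR circuits of any fixed depth.
\end{corollary}

\subsection{Review of the proofs' main ideas}
The tag assigns each example a role. The argument has four steps.
\begin{enumerate}
\item {\em Anchors} have the feature vector $0$. They force the offset to equal their majority label, say $b=1$. Every positive example with a short feature vector then sits next to the kink of the hinge.

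\item {\em Legs} build gates. Many examples with features $\pm u$, the sign being random, add approximately a multiple of $|\inner{w,u}|$ to the objective. The positive examples supply the kink, and the negative ones nearly cancel. A sum $|t-a_1|+|t-a_2|+|t-a_3|$ is minimized {\em exactly} at the median of the $a_r$, even if its slopes are slightly perturbed. So sampling noise does not enter the computation. The sign of a median is the majority of the signs, which gives us Boolean logic.

\item {\em Sensors} supply the input. Each writes its encoded instance into its own block of $w$, multiplied by its label and its dual variable. One coordinate shared by all sensors keeps all these dual variables away from zero.

\item Almost all examples are {\em ordinary}. Their features are $\phi(x)$, placed on the output gates and greatly magnified. In the training set they would overwhelm the circuit, so each has a private coordinate on which it is fitted almost for free. This is the over-fitting. A test point has an unused private coordinate, and sees only the output of the circuit.
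\end{enumerate}
For Theorem \ref{thm:star} we add {\em probes}. The slope of $l_*$ at $-1-t$ reveals the digits $\omega_i$ with $2^{-i}\approx t$. The circuit writes its input into the exponent of $t$, and a probe reads the slope through its dual variable. Since $\omega$ contains every finite word, it contains the truth table of every rule.

\section{Additional Results}
{\bf Removing the tags.} If instances rarely repeat, a hash of the instance can serve as the tag.

\begin{proposition}\label{prop:hash}
Partition $\cx$ into countably many cells, draw one tag for each cell, and let $\rho(x)$ be the tag of the cell of $x$. Suppose that two independent instances share a cell with probability at most $\kappa$. Then the expected errors of $l$-SVM with independent tags and with the random feature map $x\mapsto\psi(x,\rho(x))$ differ by at most $(m+1)^2\kappa$.
\end{proposition}
The partition may be arbitrarily fine. So every distribution without atoms is covered by a fine enough hash, with no change in the sample size.

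\medskip\noindent
{\bf The hinge loss and margin halfspaces.} We do not know whether Corollary \ref{cor:margin} holds for $\lh$. Disproving it would require a circuit lower bound.

\begin{corollary}\label{cor:barrier}
If $\mathrm{NP}\subseteq\mathrm{P/poly}$, then Corollaries \ref{cor:erm}--\ref{cor:dnf} hold with the hinge loss in place of $l_*$.
\end{corollary}

\noindent
{\bf The squared loss.} Not every loss is universal. Together with Theorem \ref{thm:parity}, the next statement separates SVM from kernel ridge regression, even when each may use its best kernel.

\begin{proposition}\label{prop:ridge}
There is $c>0$ such that, for large $d$, for every kernel (with or without tags) and every $m\le2^{cd}$, Program \eqref{eq:svm} with $l(t)=(1-t)^2$ has expected error at least $1/3$ on some parity.
\end{proposition}

\section{Conclusion}
Every solution of \eqref{eq:svm} lies in the span of the constant function and of $m$ kernel sections, and this space does not depend on the labels. So a class that is learnable by a kernel method under a given marginal is approximable by thresholds over $m+1$ random features. Corollary \ref{cor:erm} gives the converse, up to polynomial factors and the bit length of the features. Hence a lower bound that covers all convex losses and all kernels on tagged examples must be a lower bound on approximate representation.

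Several questions remain. First, our gates use the kink of the hinge, and we do not know whether a smooth loss such as the logistic loss is universal. Second, we would like to remove the tags for distributions with atoms, keeping the kernel random. Finally, our constructions use huge norms and exact solutions. It would be interesting to know how much computation survives with polynomial norm and polynomial accuracy.

\section{Proofs}
\subsection{Background and Notation}
Unless stated otherwise, $l$ is $\lh$ or $l_*$. Let $(w,b)$ solve \eqref{eq:svm}. Write $\psi_i$ for the feature vector of the $i$-th example, and call $y_i(\inner{w,\psi_i}+b)$ its {\em margin}. Comparison with the zero solution gives
\begin{equation}\label{eq:norm}
\|w\|\le\sqrt{2m}.
\end{equation}
Zero is a subgradient of the objective at $(w,b)$. So there are numbers $\alpha_i$, with $-\alpha_i$ a subgradient of $l$ at the $i$-th margin, such that $\beta_i=\alpha_iy_i$ satisfy
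\begin{equation}\label{eq:kkt}
w=\sum_i\beta_i\psi_i,\qquad\sum_i\beta_i=0 .
\end{equation}
For both losses the possible values are as follows.
\[
\begin{array}{c|cccc}
\text{margin}&>1&=1&\in(-1,1)&\le-1\\ \hline
\alpha_i&0&[0,1]&1&[1,1.01]
\end{array}
\]

\subsection{The feature map}\label{sec:map}
A {\em network} has the following coordinates, whose unit vectors we denote by $e$:
\begin{itemize}
\item a reference coordinate $0$;
\item sensor cells $(j,h)$, for $j\in[B]$ and $0\le h\le s$;
\item $G$ gates;
\item for Theorem \ref{thm:star} only, probe cells $(k,j,\pm)$, for $k\in[N]$ and $j\in[B']$.
\end{itemize}
A {\em wire} is a vector $u$ on these coordinates with $\|u\|_1\le2$, and its {\em value} is $\inner{w,u}$. Each gate $g$ has three wires $u_{g,1},u_{g,2},u_{g,3}$. Among the gates are $N$ {\em output gates} $o_k$. The second and third wires of each output gate are $\theta e_0$ and $-\theta e_0$, for a common $\theta\in(0,1]$. If there are probes, the network also specifies {\em address gates} $a_1,\ldots,a_N$ and a number $\zeta\in(0,1)$.

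The feature space consists of the network coordinates and $m^3$ {\em memory coordinates} $e'_j$. Put $c_0(x)=1$ and
\[
\delta=\frac1{m^{10}\Phi},\qquad \Lambda=\frac{16m^2}{\delta\theta},\qquad \Lambda'=m^3\Lambda^2\Phi^2 .
\]
The tag selects a role according to the following table.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|l|l}
\text{role}&\text{probability}&\psi\\ \hline
\text{anchor}&n_3/m&0\\
\text{sensor }j&n_1/(Bm)&\frac1m\big(e_0+\sum_{h=0}^sc_h(x)e_{j,h}\big)\\
\text{leg }(g,r,\pm)&n_2/m&\pm\frac1m(e_g-\delta u_{g,r})\\
\text{probe }(k,j,\pm)&n_1'/(B'm)&\frac1m(\pm\delta e_{a_k}+\zeta e_{k,j,\pm})\\
\text{ordinary }j\in[m^3]&\text{the rest, equally}&\Lambda\sum_k\phi_k(x)e_{o_k}+\Lambda'e'_j
\end{array}
\]
Sensors, legs and probes are called {\em active}. A {\em probe family} consists of the probes with a given $k$ and a given sign.

We choose the integers $n_1,B,n_1',B',G,n_2,M,n_3,m$ in this order. The number $G$ is determined by the network. It will be polynomial in its predecessors and in $n,s,N$, and for Theorem \ref{thm:hinge} also in $T$. Each of the other integers is a sufficiently large polynomial in $n,s,N,1/\epsilon$ and its predecessors. In particular $n_2\ge20$ and $m\ge\max(100,s+2)$. The coefficients of the wires are chosen afterwards and may depend on $m$.

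Let $p_y$ be the probability of the label $y$, and let $\sigma$ be the majority label among the anchors.

\begin{lemma}\label{lem:typical}
With probability at least $1-\epsilon$ the sample is {\em typical}, meaning that:
\begin{enumerate}
\item[(a)] There are at least $n$ sensors and at most $M$ active examples. No sensor, probe or ordinary role occurs twice.
\item[(b)] We have $p_\sigma\ge1/3$, and the anchors labeled $\sigma$ outnumber the other anchors by more than $2M$.
\item[(c)] For every leg role and label $y$, the number of examples with this role and label is within $n_2/100$ of $p_yn_2$.
\item[(d)] A label that occurs on an active example occurs on more than $2M$ anchors. A label that occurs on a sensor occurs in every probe family. A label with $p_y>\epsilon/2$ occurs on a sensor.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\epsilon'=\epsilon/100$. We make each failure probability at most $\epsilon'$.

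Part (a) follows from Chernoff's bound, Markov's inequality and a union bound over pairs. Part (c) follows from Chernoff's bound and a union bound over the $6G$ leg roles.

For (b), we may assume that there are at least $n_3/2$ anchors. If $p_1\in[1/3,2/3]$, the sum of their labels takes any given value with probability $O(n_3^{-1/2})$. It therefore lies in $[-2M,2M]$ with probability $O(Mn_3^{-1/2})$. Otherwise, by Chernoff's bound, the likelier label wins by $\Omega(n_3)$.

For (d), fix $y$. The expected number of active examples is at most $M$. If $p_y\le\epsilon'/M$, then $y$ occurs on one of them with probability at most $\epsilon'$. If not, the expected number of anchors labeled $y$ is at least $\epsilon'n_3/M$, and Chernoff's bound applies. Similarly, either $p_y\le\epsilon'/n_1$, or each of the $2N$ probe families misses $y$ with probability at most $\exp(-\epsilon'n_1'/n_1)$. Finally, the sensors miss $y$ with probability at most $\exp(-p_yn_1)$.
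\end{proof}

Call a test example {\em fresh} if its role is ordinary and does not occur in the sample. By the choice of $m$, this happens with probability at least $1-\epsilon/2$, whatever the sample is. By \eqref{eq:kkt}, $w$ vanishes on the memory coordinate of a fresh example. Hence, on such an example,
\begin{equation}\label{eq:fresh}
f=b+\Lambda\sum_kw_{o_k}\phi_k(x).
\end{equation}

\subsection{The solution on a typical sample}\label{sec:solution}
Fix a typical sample. Negating all labels negates the solution, so throughout this subsection we assume that $\sigma=1$.

By (a) and \eqref{eq:kkt}, the memory coordinate of an ordinary example $i$ holds the value $\Lambda'\beta_i$. So \eqref{eq:norm} gives $|\beta_i|\le\sqrt{2m}/\Lambda'$. Let $w^{\rm ord}$ be the total contribution of the ordinary examples to the network coordinates of $w$. It is supported on the output gates, and
\begin{equation}\label{eq:ord}
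\sum_{i\text{ ordinary}}|\beta_i|\le1,\qquad \|w^{\rm ord}\|\le\frac1{m\Lambda\Phi}.
\end{equation}

\begin{lemma}[The offset]\label{lem:offset}
We have $b\ge1$. If $b>1$, then no sensor is negative and $f>0$ on every fresh example.
\end{lemma}
\begin{proof}
By \eqref{eq:kkt} and \eqref{eq:ord}, the sum of $\beta_i$ over the anchors is at most $1.01M+1\le2M$ in absolute value. If $b<1$, the positive anchors have $\alpha_i\ge1$ and the negative ones have $\alpha_i\le1$. This contradicts (b).

Suppose that $b>1$. The positive anchors now have $\alpha_i=0$ and the negative ones have $\alpha_i\ge1$. So at most $2M$ anchors are negative, and by (d) all active examples are positive. An active example with $\alpha_i>0$ therefore has $\inner{w,\psi_i}\le1-b<0$. Let $\tilde w$ be the restriction of $w$ to the network coordinates. Then
\[
\|\tilde w\|^2=\sum_{i\text{ active}}\alpha_i\inner{w,\psi_i}+\inner{\tilde w,w^{\rm ord}}\le\|\tilde w\|\,\|w^{\rm ord}\| .
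\]
By \eqref{eq:fresh} and \eqref{eq:ord}, $f\ge b-1/m>0$ on fresh examples.
\end{proof}

For the rest of the subsection assume that $b=1$. An active example has $\|\psi_i\|\le m^{-1/2}$, and hence $|\inner{w,\psi_i}|\le\sqrt2<2$. Consequently,
\begin{equation}\label{eq:active}
\alpha_i\in[0,1]\ \text{ if it is positive},\qquad \alpha_i\in[1,1.01]\ \text{ if it is negative}.
\end{equation}
Put $z=mw$. The terms of the leg and probe features that carry a factor $\delta$ contribute, in total, at most $3m\delta$ in absolute value to any coordinate of $z$.

\begin{lemma}[Gates are exact]\label{lem:gate}
For every gate $g$,
\[
w_g=\delta\cdot\med\big(\inner{w,u_{g,1}},\inner{w,u_{g,2}},\inner{w,u_{g,3}}\big).
\]
\end{lemma}
\begin{proof}
Let $t_r=w_g-\delta\inner{w,u_{g,r}}$. Let $P_r$ be the sum of $\beta_i$ over the role $(g,r,+)$ minus its sum over the role $(g,r,-)$. By \eqref{eq:kkt} and \eqref{eq:ord},
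\[
|z_g-(P_1+P_2+P_3)|\le3m\delta+1\le2 .
\]
By (c) and \eqref{eq:active}, the negative examples contribute at most $0.03n_2$ in absolute value to $P_r$. So we always have $P_r\le(p_1+0.04)n_2$. If $t_r>0$, the positive examples of role $(g,r,+)$ have $\alpha_i=0$, and those of role $(g,r,-)$ have $\alpha_i=1$. In that case $P_r\le-(p_1-0.04)n_2$.

Suppose that $w_g$ exceeds the claimed value. Then at least two of the $t_r$ are positive, and
\[
z_g\le-(p_1-0.12)n_2+2\le-2 .
\]
But by \eqref{eq:norm} the claimed value is at least $-2\delta\sqrt{2m}$, so $z_g>-2m\delta\sqrt{2m}>-1$. This is a contradiction. The case in which $w_g$ is below the claimed value is symmetric.
\end{proof}

\begin{lemma}[Reading the sensors]\label{lem:sensor}
If no sensor is negative, then $|w_0|\le6m\delta$. If some sensor is negative, then
\begin{equation}\label{eq:ref}
-2\le w_0\le-\frac1{8m^2},
\end{equation}
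and for all $j,h$ and $\tau\in\{\pm1\}$ the wire $\tau e_{j,h}+m^{-5}e_0$ has absolute value at least $m^{-8}$. Its value is positive if and only if some example $(x,y)$ has the role ``sensor $j$'' and $yc_h(x)=\tau$.
\end{lemma}
\begin{proof}
Let $\Sigma$ be the sum of $\beta_i$ over the sensors. Up to errors of at most $3m\delta$, we have $z_0=\Sigma$, and $z_{j,h}$ equals $\beta_ic_h(x_i)$ if example $i$ is sensor $j$, and $0$ if there is no such example. Put $\nu=3m^2\delta\le m^{-7}$. For a sensor $i$,
\[
\big|m^2\inner{w,\psi_i}-\Sigma-(s+1)\beta_i\big|\le\nu .
\]
A positive sensor has margin $1+\inner{w,\psi_i}$, so it satisfies
\begin{equation}\label{eq:sens}
\alpha_i>0\ \Rightarrow\ (s+1)\alpha_i\le\nu-\Sigma,\qquad\quad
\alpha_i<1\ \Rightarrow\ (s+1)\alpha_i\ge-\nu-\Sigma .
\end{equation}
If all sensors are positive, the first implication gives $0\le\Sigma\le\nu$. Hence $|w_0|\le2\nu/m=6m\delta$.

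Suppose that some sensor is negative. By \eqref{eq:active} and \eqref{eq:sens}, $\Sigma\le-1+m(\nu-\Sigma)_+$. If $\Sigma>-\frac1{4m}$, the right side is less than $-\frac12$, which is impossible. So $-1.01m\le\Sigma\le-\frac1{4m}$, and \eqref{eq:ref} follows. By \eqref{eq:active} and the second implication in \eqref{eq:sens}, every sensor has $\alpha_i\ge\frac1{8m^2}$.

The value of the wire, multiplied by $m$, is $\tau z_{j,h}-m^{-5}|z_0|$. If sensor $j$ is present and $yc_h(x)=\tau$, this is at least $\frac1{8m^2}-3m\delta-2m^{-4}\ge m^{-7}$. Otherwise it is at most $3m\delta-\frac18m^{-6}\le-m^{-7}$.
\end{proof}

\subsection{Proofs of the main Theorems}
Call a typical sample {\em live} if $\sigma=1$ and some sensor is negative. By Lemma \ref{lem:offset}, a live sample has $b=1$. Let $v$ be the output of the rule $F$ on the $n$ sensors with the smallest role indices. We say that the network {\em computes $F$} if, on every live sample and for every $k$, the first wire of $o_k$ has sign $v_k$ and absolute value at least $2\theta$.

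\begin{lemma}\label{lem:main}
If the network computes $F$ and $A$ is $(\eta,\xi)$-accurate for $\D$, then $l$-SVM has error at most $\eta+\epsilon$ with probability at least $1-\xi-\epsilon$.
\end{lemma}
\begin{proof}
Consider first a typical sample with $\sigma=1$.

If it is live, then Lemma \ref{lem:gate} and \eqref{eq:ref} give $w_{o_k}=\delta\theta|w_0|v_k$. On a fresh example,
\[
f=1+16m^2|w_0|\inner{v,\phi(x)},\qquad\text{where }16m^2|w_0|\ge2 .
\]
Since $\inner{v,\phi(x)}$ is an integer, $f$ has the same sign whenever this integer is nonzero. Hence $\Err_\D(f)\le\Err_\D(\inner{v,\phi})+\epsilon/2$.

If it is not live, then no sensor is negative, and $p_{-1}\le\epsilon/2$ by (d). We claim that $f>0$ on fresh examples, so that $\Err_\D(f)\le\epsilon$. For $b>1$ this is Lemma \ref{lem:offset}. For $b=1$, Lemmas \ref{lem:gate} and \ref{lem:sensor} give $|w_{o_k}|\le\delta\theta|w_0|\le6m\delta^2\theta$. Thus $f\ge1-96m^3\delta\Phi>0$.

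If $\sigma=-1$, the same conclusions hold with all labels negated. Now condition on the tags and on the anchors. This fixes $\sigma$ and the positions of the $n$ sensors used, and the examples in these positions remain i.i.d.\ from $\D$. So $A$, run on them with labels multiplied by $\sigma$, fails with probability at most $\xi$. Lemma \ref{lem:typical} completes the proof.
\end{proof}

\subsubsection{Theorem \ref{thm:hinge}}
Work on a live sample. Read a positive value as true and a negative value as false. By \eqref{eq:ref}, the wire $e_0$ is false. The negation of a wire $u$ is $-u$. If the gate $g$ has wires $u,u',e_0$ with nonzero values, then by Lemma \ref{lem:gate} the wire $e_g$ is the AND of $u$ and $u'$. Its absolute value is at least $\delta$ times the least absolute value of the three. Thus every Boolean circuit can be built into the network.

The inputs are the wires of Lemma \ref{lem:sensor}. They tell which sensor roles occur, and for each of these they give $y$ and all the products $yc_h(x)$. A circuit of size $\poly(B,s,n)$ extracts $(c(x),y)$ for the first $n$ sensors. We feed these bits to the circuit of $F$, and use its $k$-th output as the first wire of $o_k$.

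The input wires and $e_0$ have absolute value at least $m^{-8}\ge\delta$. So all wires of the circuit have absolute value at least $\delta^{G+1}$, and the network computes $F$ with $\theta=\delta^{G+2}$. Lemma \ref{lem:main} gives the bound on the error. The entries of $\psi$ are rationals of $O(G\log(m\Phi))$ bits, given explicitly in Section \ref{sec:map}. \qed

\subsubsection{Theorem \ref{thm:star}}
Again work on a live sample. As above, build wires $u_0,\ldots,u_{q-1}$ that carry the $q=n(s+1)$ inputs of $F$. Let $\mu\in(0,1]$ be a lower bound on their absolute values that holds for all live samples. Encode the input by the integer
\[
a=\sum_{j:\ \inner{w,u_j}<0}2^j ,
\]
and let $F_k(a)\in\{0,1\}$ indicate whether $v_k=1$. We describe the part of the network that computes $F_k(a)$.

\paragraph{Locating the truth table.}
Let $L=\lceil2\log_2m\rceil+20$. Every finite word occurs in $\omega$ arbitrarily far out. So we can choose $i_k\ge10$ such that $\lambda_k:=m\delta^{-q-1}2^{-i_k}\le\mu/2$ and
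\begin{equation}\label{eq:table}
\omega_i=F_k(a')\quad\text{whenever}\quad 0\le a'<2^q\ \text{ and }\ -2\le i-i_k-La'<L-2 .
\end{equation}

\paragraph{Writing the address.}
Start with the wire $u=-\lambda_ke_0$, whose value lies in $(0,\mu]$. For $j=0,\ldots,q-1$ in turn, add a gate $g$ with wires $u$, $2^{-L2^j}u$ and $u_j$, and replace $u$ by $e_g$. The median is the value of the first wire if $u_j$ is true, and of the second if $u_j$ is false. Let the last of these gates be the address gate $a_k$. Then $w_{a_k}=\lambda_k\delta^q2^{-La}|w_0|$, and
\[
t:=\frac{\delta w_{a_k}}m=2^{-i_k-La}|w_0|<\frac14 .
\]
By \eqref{eq:ref}, \eqref{eq:table} and the choice of $L$,
\begin{equation}\label{eq:window}
\omega_i=F_k(a)\quad\text{whenever}\quad10^{-4}t\le2^{-i}\le2t .
\end{equation}
Take $\zeta=10^{-5}\,2^{-\max_ki_k-L2^q}/(8m^2)$. Then $\zeta\le10^{-5}t$ for every $k$ and every live sample.

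\paragraph{Reading the slope.}
For a probe $i$ of role $(k,j,\pm)$, inequality \eqref{eq:norm} gives $\inner{w,\psi_i}+b=1\pm t'$ with $t'\in[t/2,2t]$.

If the sign is $-$, the margin lies in $(-1,1)$, so $\beta_i=y_i$. If the sign is $+$ and the label is positive, then $\beta_i=0$. If the sign is $+$ and the label is negative, the margin is $-1-t'$. Then $\beta_i=-1-\tau$, where by the definition of $l_*$,
\[
\frac1{100}\sum_{h:\ 2^{-h}<t'}\omega_h2^{-h}\ \le\ \tau\ \le\ \frac1{100}\sum_{h:\ 2^{-h}\le t'}\omega_h2^{-h}.
\]
By \eqref{eq:window},
\begin{equation}\label{eq:tau}
F_k(a)=1\ \Rightarrow\ \frac t{400}\le\tau\le\frac t{25},\qquad\quad
F_k(a)=0\ \Rightarrow\ 0\le\tau\le2\cdot10^{-6}\,t .
\end{equation}

Wires will use probe cells only with coefficients $\pm\zeta^2$. The legs therefore contribute at most $1.01m\delta\zeta^2\le\zeta^2$ to a probe coordinate of $z$. Hence $z_{k,j,\pm}/\zeta$ is within $\zeta$ of the number $\beta_i$ of the probe in that cell, or within $\zeta$ of $0$ if the cell is unused.

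For $j,j'\in[B']$ put $\Delta_{j,j'}=(z_{k,j',-}-z_{k,j,+})/\zeta$. Up to an error of $2\zeta$, this is either an integer, or an integer plus a number $\tau$ as in \eqref{eq:tau}. By (d), both probe families contain a negative example, and for such a pair $\Delta_{j,j'}$ is within $2\zeta$ of $\tau$ itself. Therefore
\[
F_k(a)=1\iff\text{there are }j,j'\text{ with }\ \frac t{1000}<\Delta_{j,j'}<t .
\]
Moreover, every $\Delta_{j,j'}$ is at distance at least $\zeta$ from both thresholds.

For $\kappa\in\{10^{-3},1\}$, the wire
\[
\zeta^2(e_{k,j',-}-e_{k,j,+})-\kappa\zeta^3\delta m^{-2}e_{a_k}
\]
has value $\zeta^3(\Delta_{j,j'}-\kappa t)/m$. So $F_k(a)$ is computed from these wires by $O(B'^2)$ Boolean gates. We use the result as the first wire of $o_k$. Its absolute value is at least $\delta^G\zeta^4/m$, and we let $2\theta$ be this number.

The network has $\poly(n,s,N,B,B')$ gates and computes $F$. Lemma \ref{lem:main} completes the proof. \qed

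\subsubsection{Corollaries \ref{cor:erm}, \ref{cor:margin}, \ref{cor:dnf} and \ref{cor:barrier}}
\begin{proof}[Proof of Corollary \ref{cor:erm}]
Let $c(x)$ list the bits of $\phi_0(x)$, and let $A$ minimize the number of errors on the sample. By the VC theorem, $n=\poly(k/\epsilon)$ examples give excess error at most $\epsilon/2$ with probability at least $1-\epsilon/2$. The optimal error does not change when the labels are negated.

The minimizer can be taken to be an integer vector of $\poly(k,p)$ bits. Indeed, the inequalities $y_i\inner{v,\phi_0(x_i)}\ge1$ for the correctly classified examples form a feasible integer system. By Cramer's rule it has a rational solution of this length, and we clear denominators. Convert the weights to signs and apply Theorem \ref{thm:star} with $\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:margin}]
Fix $w,b$ whose margin error is at most $\Err_\gamma(\D)+\epsilon$. Let $R$ have $k=O(\gamma^{-2}\log(2/\epsilon))$ rows and independent $N(0,1/k)$ entries. By the Johnson--Lindenstrauss lemma, for each $x$, with probability at least $1-\epsilon^2$,
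\[
\|Rw\|\le2,\qquad\|Rx\|\le2,\qquad|\inner{Rw,Rx}-\inner{w,x}|\le\gamma/2 .
\]
By Markov's inequality, with probability at least $1-\epsilon$ over $R$ these hold for all but an $\epsilon$ fraction of the instances.

Round $Rx$ to a grid of mesh $\gamma/(4\sqrt k)$, replacing it by $0$ if $\|Rx\|>2$. Let $\phi_0(x)$ consist of the resulting integer coordinates and the constant $1$. Rounding changes $\inner{Rw,Rx}$ by at most $\gamma/2$. So some linear function of $\phi_0$ has error at most $\Err_\gamma(\D)+2\epsilon$. Apply Corollary \ref{cor:erm} and rescale $\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dnf}]
For every AND/OR circuit of size $S$ and depth $h$, and every distribution on its inputs, some real polynomial of degree $(\log(S/\epsilon))^{O(h)}$ agrees with the circuit with probability at least $1-\epsilon/2$ \cite{ABFR}. Apply Corollary \ref{cor:erm}, with accuracy $\epsilon/2$, to the list of all monomials of at most this degree.
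\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:barrier}]
The rule in the proof of Corollary \ref{cor:erm} is computable in polynomial time with an NP oracle. Under the assumption it has circuits of polynomial size, so Theorem \ref{thm:hinge} can replace Theorem \ref{thm:star}.
\end{proof}

\subsubsection{Parities -- Theorem \ref{thm:parity} and Propositions \ref{prop:hash} and \ref{prop:ridge}}
\begin{proof}[Proof of Proposition \ref{prop:hash}]
Except with probability $(m+1)^2\kappa$, the training instances and the test instance lie in distinct cells. Conditioned on any such instances, their tags are independent and uniform in both experiments.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:parity}]
Gaussian elimination over $\mathbb F_2$ recovers the target from $2d+1$ examples, except with probability $2^{-d}$. Let $u=\sum_{i\in I}x_i$. We describe the hypothesis for the target $(-1)^u$, and negate it for $-(-1)^u$.

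For part 1, put $\epsilon_0=\epsilon/5$. By Hoeffding's inequality there are integers $0\le a\le d$ and $q=O(\sqrt k)$ such that $a\le u\le a+q$ with probability at least $1-\epsilon_0$. On this range, by the binomial theorem,
\[
(-1)^u=(-1)^a\sum_{j=0}^q(-2)^j\binom{u-a}j .
\]
The right side has degree at most $q$ in $x$ and takes integer values. So its multilinear coefficients are integers, of absolute value $d^{O(q)}$. With monomials as features, we get a linear threshold learner with error $\eta=\epsilon_0$ and with $T,\Phi\le d^{O(\sqrt k)}$.

For part 2, put $\epsilon_0=1/(40\sqrt d)$. If $I$ is empty, output a constant. Otherwise let $r=|I|$ and $a=\lfloor(r-1)/2\rfloor$, and output $(-1)^a(2a+1-2u)$. The correlation of its sign with $(-1)^u$ is
\[
2^{1-r}(-1)^a\sum_{j\le a}(-1)^j\binom rj=2^{1-r}\binom{r-1}a\ge\frac1{2\sqrt r}.
\]
This learner has error $\eta\le\frac12-\frac1{4\sqrt d}$, and $T,\Phi\le\poly(d)$.

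In both cases apply Theorem \ref{thm:hinge} with accuracy $\epsilon_0$, and note that $m\le2^{O(\sqrt d\log d)}$. Draw one tag for each point of the cube. By Proposition \ref{prop:hash}, for large $d$ the expected error on each target, averaged over the tags, is at most $\eta+3\epsilon_0$.

Changing one tag changes the expected error by at most $(m+1)2^{-d}$. By McDiarmid's inequality, the expected error exceeds $\eta+4\epsilon_0$ with probability at most $\exp\left(-2\epsilon_0^22^d/(m+1)^2\right)$ over the tags. There are at most $2^{d+1}$ targets, so one choice of the tags works for all of them. Finally, $\eta+4\epsilon_0$ is at most $\epsilon$ in part 1, and at most $\frac12-\frac1{8\sqrt d}$ in part 2.
\end{proof}

The fixed tags in this proof form a table of exponential size. If a random kernel is allowed, an $(m+1)$-wise independent hash can replace the table, and the kernel is then efficiently computable.

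\begin{proof}[Proof of Proposition \ref{prop:ridge}]
Since $(1-yt)^2=(y-t)^2$, the solution is linear in the labels. So its value at a test point $x$ is $\sum_i\ell_iy_i$, where the $\ell_i$ depend only on the instances and the tags.

By \cite{DGJSV} there is an absolute constant $r$ such that every halfspace has the same probability, up to $1/10$, under all $r$-wise independent uniform signs. Except with probability $(m+2)^{r+1}2^{-d}$, any $r+1$ of the vectors $x_1,\ldots,x_m,x$ are linearly independent over $\mathbb F_2$. Fix such instances, and choose the parity uniformly at random. Given the test label $y$, the training labels are $r$-wise independent and uniform. Hence $y\sum_i\ell_iy_i>0$ with probability at most $\frac12+\frac1{10}$. For small enough $c$, the error averaged over all parities is at least $1/3$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AKMSS} E.~Abbe, P.~Kamath, E.~Malach, C.~Sandon and N.~Srebro. On the power of differentiable learning versus PAC and SQ learning. {\em NeurIPS}, 2021.
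\bibitem{AS} E.~Abbe and C.~Sandon. On the universality of deep learning. {\em NeurIPS}, 2020.
\bibitem{AW} J.~Alman and R.~Williams. Probabilistic rank and matrix rigidity. {\em STOC}, 2017.
\bibitem{ABFR} J.~Aspnes, R.~Beigel, M.~Furst and S.~Rudich. The expressive power of voting polynomials. {\em Combinatorica} 14, 1994.
\bibitem{BES} S.~Ben-David, N.~Eiron and H.~U.~Simon. Limitations of learning via embeddings in Euclidean half spaces. {\em JMLR} 3, 2002.
\bibitem{BLSS} S.~Ben-David, D.~Loker, N.~Srebro and K.~Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. {\em ICML}, 2012.
\bibitem{BHKR} R.~Bindua, H.~Hatami, H.~Karimi and R.~Robere. Lower bounds for approximate sign rank. arXiv:2605.01038, 2026.
\bibitem{BS} A.~Birnbaum and S.~Shalev-Shwartz. Learning halfspaces with the zero-one loss: time-accuracy tradeoffs. {\em NIPS}, 2012.
\bibitem{BFJKMR} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. {\em STOC}, 1994.
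\bibitem{DLS} A.~Daniely, N.~Linial and S.~Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. {\em COLT}, 2014.
\bibitem{DM} A.~Daniely and E.~Malach. Learning parities with neural networks. {\em NeurIPS}, 2020.
\bibitem{DGJSV} I.~Diakonikolas, P.~Gopalan, R.~Jaiswal, R.~Servedio and E.~Viola. Bounded independence fools halfspaces. {\em SIAM J. Comput.} 39, 2010.
\bibitem{DLR} D.~Dobkin, R.~Lipton and S.~Reiss. Linear programming is log-space hard for P. {\em Inform. Process. Lett.} 8, 1979.
\bibitem{F} V.~Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. {\em NIPS}, 2016.
\bibitem{FS} Y.~Freund and R.~Schapire. Large margin classification using the perceptron algorithm. {\em Machine Learning} 37, 1999.
\bibitem{KMS} P.~Kamath, O.~Montasser and N.~Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. {\em COLT}, 2020.
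\bibitem{KTK} M.~Kozlov, S.~Tarasov and L.~Khachiyan. Polynomial solvability of convex quadratic programming. {\em Soviet Math. Dokl.} 20, 1979.
\bibitem{LS} P.~Long and R.~Servedio. Learning large-margin halfspaces with more malicious noise. {\em NIPS}, 2011.
\bibitem{RS} A.~Razborov and A.~Sherstov. The sign-rank of $\mathrm{AC}^0$. {\em SIAM J. Comput.} 39, 2010.
\end{thebibliography}

\end{document}
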